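# MESH INDEPENDENCE AND SHARP ITERATION BOUNDS FOR A CLIPPED NEWTON METHOD IN STOCHASTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Newton's method for stochastic optimal control with control constraints, in continuous time, for the Euler scheme, and on binomial trees with $N$ stages. Each iterate is clipped to a fixed tube before linearization. Under smoothness and coercivity at a solution of the optimality system, and from a start uniformly close to it, mean-square accuracy $e^{-\ell}$ is reached in $O(\log\ell+\nu^\theta)$ steps, uniformly in the mesh. Here $\nu=\min\{N,\ell\}$ on a tree and $\nu=\ell$ otherwise, while $\theta=0,\frac12,1$ for additive, state-dependent, and controlled noise. The bound is attained in the worst case over problems with adapted data on trees with at most $N$ stages. On this class, no deterministic method that evaluates the cost once per node and round improves the term $\nu^\theta$ by more than a logarithmic factor. For state-dependent noise the error after $k$ steps is at most $Ce^{-ck^2}$, and for one continuous-time problem with polynomial data it is at least $e^{-Ck^2}$. For smooth strongly convex problems with affine dynamics, Newton steps combined with gradient steps satisfy the same upper bounds from any bounded feasible start.

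**Key words.** Newton's method, stochastic optimal control, sequential quadratic programming, scenario tree, mesh independence, oracle complexity

**AMS subject classifications.** 49M15, 49M25, 93E20, 65K10

## 1. Introduction.

This paper asks how many steps Newton's method, or sequential quadratic programming (SQP), needs for a finely discretized control problem when the dynamics contain noise. Without noise the answer is due to Dontchev, Hager, and Veliov [7]. Under smoothness and coercivity, the region of attraction and the constant of quadratic convergence do not depend on the mesh, so accuracy $e^{-\ell}$ costs $O(\log\ell)$ steps.

Both conclusions fail when the noise depends on the state. However close the start, the second quadratic program can be unbounded below on a fine mesh. We restore a uniform region of attraction by clipping each iterate to a tube around the starting process. Under smoothness and coercivity, and for a uniformly close start, the clipped method reaches mean-square accuracy $e^{-\ell}$ within a constant times the following number of steps.

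| Diffusion coefficient | Any mesh, or continuous time | Tree with at most $N$ stages |
|---|---|---|
| independent of state and control | $\log\ell$ | $\log\ell$ |
| independent of the control | $\sqrt\ell$ | $\log\ell+\sqrt{\min\{N,\ell\}}$ |
| general | $\ell$ | $\log\ell+\min\{N,\ell\}$ |

Each entry of the last column is the exact worst-case order when the data may depend on the past of the noise. Up to a logarithm, the two power terms are unavoidable for every deterministic method that proceeds in rounds and evaluates the cost at one point per node in each round. We count steps only, and subproblems are solved exactly.

Mesh independence for operator equations was established in [1]; see also [16]. The closest stochastic result that we know is that of Gobet and Grangereau [9]. For convex problems whose state obeys an ordinary differential equation with random coefficients, they prove quadratic convergence in the space of bounded processes. This corresponds to the first row of the table. A recent discussion of Newton's method in optimal control is [8]. Bonalli, Lew, and Pavone [3] treat nonlinear dynamics with uncontrolled diffusion and show that accumulation points of sequential convex programming satisfy the maximum principle. We know of no earlier superlinear rate for SQP with state-dependent noise.

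Newton's method for stochastic differential equations was introduced by Kawabata and Yamada [10]. Amano [2] gave a second-order estimate in probability, and Taguchi and Tsuchiya [14] proved linear convergence for decoupled forward-backward equations. Policy iteration [11] acts on feedback laws and is a different method. Confining SQP to a uniform neighborhood is a familiar device; see [15].

The theory of [7] needs one norm in which the linearized problem is stable and the nonlinearity is differentiable. With state-dependent noise, stability fails in $L^\infty$ and differentiability fails in $L^p$, $p<\infty$. We therefore use all $L^p$ norms together. Section 2 proves stability conditional on the past. Section 3 deduces that the iterates converge linearly in every $L^p$, with a ratio independent of $p$, and then trades integrability for accuracy. Section 4 compares the discrete and continuous iterations, and section 5 treats convex problems globally. The lower bounds are in section 6.

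## 2. Conditional stability.

Let $h=0$ or $h=1/N$. If $h=0$, then $W$ is a $d$-dimensional Brownian motion on $[0,1]$ with its augmented filtration $(\mathcal F_t)$. If $h>0$, time runs through $\{0,h,\dots,1\}$ and integrals are sums with the integrand taken at left endpoints. The increment $\Delta W=W(t+h)-W(t)$ is then $\mathcal F_{t+h}$-measurable and independent of $\mathcal F_t$. Its components are independent, and are either all $N(0,h)$ or all $\pm\sqrt h$ with equal probabilities. In the latter case $W$ generates the filtration, and we speak of a *tree*.

The field $\mathcal F_0$ is trivial, $E_t$ is conditional expectation, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Processes are progressively measurable and square integrable. Constants $C,c>0$ depend only on the dimensions and the constants in the hypotheses, and never on $h$, $p$, or the iteration index.

The problem is

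$$\begin{aligned}&\text{minimize}\quad E\Big[G(y(1))+\int_0^1\varphi(y,u)\,dt\Big]\\&\text{subject to}\quad dy=b(y,u)\,dt+\sigma(y,u)\,dW,\quad y(0)=y_0\in\mathbb R^n,\quad u(t)\in U,\end{aligned}\tag{1}$$

where $U\subset\mathbb R^m$ is nonempty, closed, and convex. The functions $G,\varphi,b,\sigma$ may depend on $(t,\omega)$ in an adapted way. The problem has *type* $\theta=0$ if $\sigma$ does not depend on $(y,u)$, type $\theta=\frac12$ if $\sigma$ does not depend on $u$, and type $\theta=1$ in any case.

For a process $g$ with a terminal value $g(1)$, put $\chi(t)=E_t[g(1)+\int_t^1g\,ds]$ and define $Bg=(\psi,\zeta)$ as follows. If $h=0$, then $\psi=\chi$ and $d\chi=-g\,dt+\zeta\,dW$. If $h>0$, then

$$\psi(t)=E_t\chi(t+h),\qquad \zeta(t)=h^{-1}E_t[\chi(t+h)\Delta W^{\mathsf T}].$$

In both cases, $dy=\beta\,dt+\gamma\,dW$ implies

$$E_t[g(1)\cdot y(1)]-\chi(t)\cdot y(t)=E_t\int_t^1(\psi\cdot\beta+\zeta\cdot\gamma-g\cdot y)\,ds.\tag{2}$$

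Let $x=(y,u,\psi,\zeta)$ and $H(x)=\varphi+\psi\cdot b+\zeta\cdot\sigma$. At $t=1$ only the $y$-component is present, and $H$ means $G$. The components of any process $F$ of this shape are written $F_y,F_u,F_\psi,F_\zeta$. We say that $x$ is *driven by* $F$ if

$$dy=F_\psi\,dt+F_\zeta\,dW,\quad y(0)=y_0,\quad(\psi,\zeta)=BF_y,\quad0\in F_u+N_U(u),$$

where $N_U$ is the normal cone. The first-order optimality system of (1) says that $x$ is driven by $\nabla H(x)$; see [17].

For a process $e$ of the same shape, put $e'=(e_y,e_u,e_\psi)$ and

$$[e]_t^2=E_t\Big[|e_y(1)|^2+\int_t^1|e|^2ds\Big],\qquad\|e\|=[e]_0,$$

$$\rho(e)(t)=|e'(t)|+[e]_t,\qquad M(e)=\sup_t\rho(e)(t).$$

For a control $v$, the quantities $[v]_t$ and $\|v\|$ have no terminal term. Suprema are essential suprema that also include $t=1$.

For $\theta<1$, the symbol $\Gamma(p)$ denotes any function $(2p)^Ce^{C\kappa(p)}$. Here $\kappa=0$ if $\theta=0$. If $\theta=\frac12$, then $\kappa(p)=\min\{p,\sqrt N\}$ on a tree and $\kappa(p)=p$ otherwise. Products of such functions, and $\Gamma(2p)$, are bounded by functions of the same form.

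LEMMA 2.1. *Let $\theta<1$. Suppose that $Y(0)=0$ and $dY=\beta\,dt+\gamma\,dW$, where $|\beta|+|\gamma|\le A(|Y|+g)$, and $\gamma=0$ if $\theta=0$. Then*

$$\|\sup|Y|\|_p\le\Gamma(p)\|\sup g\|_p\qquad(p\ge2),$$

*with $\Gamma$ independent of the dimension of $Y$.*

*Proof.* For $\theta=0$ use Gronwall's inequality. On a tree, $|Y(t+h)|\le|Y(t)|+C\sqrt h\,(|Y(t)|+g(t))$, which gives the constant $e^{C\sqrt N}$.

To obtain $e^{Cp}$ we use the standard inequality

$$\Big\|\int_0^t\gamma\,dW\Big\|_p^2\le(p-1)\int_0^t\|\gamma\|_p^2\,ds.\tag{3}$$

For $h=0$ it follows from Itô's formula for $|\cdot|^p$. For $h>0$ it follows, by conditioning and Minkowski's inequality, from $E|a+D\Delta W|^p\le(|a|^2+(p-1)h|D|^2)^{p/2}$. The latter comes from Itô's formula for Gaussian increments, and from the two-point inequality [4] for signs.

By (3) and Doob's inequality, $f(t)=\|\sup_{s\le t}|Y(s)|\|_p^2$ satisfies $f(t)\le Cp\int_0^t(f+\|\sup g\|_p^2)\,ds$. Gronwall's inequality, after localization if $h=0$, completes the proof. □

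Let $K$ be a symmetric matrix process acting on $x$, bounded by $L$, whose $(\psi,\zeta)\times(\psi,\zeta)$ block is zero. The Hessian of $H$ has this block structure. Put

$$Q_t(w,v)=E_t\Big[w(1)\cdot K(1)w(1)+\int_t^1(w\cdot K_{yy}w+2w\cdot K_{yu}v+v\cdot K_{uu}v)\,ds\Big].$$

We call $K$ *$\alpha$-coercive* if $Q_0(w,v)\ge\alpha\|v\|^2$ whenever $v$ takes values in $U-U$ and

$$dw=(K_{\psi y}w+K_{\psi u}v)\,dt+(K_{\zeta y}w+K_{\zeta u}v)\,dW,\qquad w(0)=0.\tag{4}$$

We consider processes $e$ and perturbations $r$ such that

$$\begin{gathered}de_y=(Ke+r)_\psi\,dt+(Ke+r)_\zeta\,dW,\qquad e_y(0)=0,\\(e_\psi,e_\zeta)=B(Ke+r)_y,\qquad e_u\in U-U,\qquad(Ke+r)_u\cdot e_u\le0.\end{gathered}\tag{5}$$

It is understood that $K_{\zeta u}=0$ if $\theta<1$, and that also $K_{\zeta y}=0$ and $r_\zeta=0$ if $\theta=0$. The next proof uses the duality argument for monotone forward-backward equations [13], applied conditionally as in the theory of decoupling fields [5].

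THEOREM 2.1. *Let $K$ be $\alpha$-coercive and let* (5) *hold. Then*

$$[e]_t\le C\big(|e_y(t)|+[r]_t\big),\quad\text{and in particular}\quad\|e\|\le C\|r\|.\tag{6}$$

*If $\theta<1$, then also*

$$\rho(e)(t)\le C\big(|e_y(t)|+|r_u(t)|+[r]_t\big).\tag{7}$$

*Proof.* Fix $t$ and put $D=|e_y(t)|+[r]_t$. Let $\chi$ correspond to $g=(Ke+r)_y$. The usual conditional $L^2$ estimates for linear forward and backward equations with bounded coefficients give

$$[e]_t+|\chi(t)|+|e_\psi(t)|\le C([e_u]_t+D).\tag{8}$$

For $h>0$ the backward estimate follows from $|e_\psi(s)|^2+h|e_\zeta(s)|^2\le E_s|\chi(s+h)|^2$ and the discrete Gronwall inequality.

Apply (2) to $e_y$ and use the last inequality in (5). This gives

$$Q_t(e_y,e_u)\le\chi(t)\cdot e_y(t)-E_t[r_y(1)\cdot e_y(1)]+E_t\int_t^1(e_\psi\cdot r_\psi+e_\zeta\cdot r_\zeta-e_y\cdot r_y-e_u\cdot r_u)\,ds.$$

By (8), the right side is at most $CD([e_u]_t+D)$.

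Let $w$ solve (4) with $v=e_u1_{[t,1)}$. Coercivity applies to $1_Av$ for every $A\in\mathcal F_t$, so $Q_t(w,e_u)\ge\alpha[e_u]_t^2$. Moreover, $E_t|e_y(s)-w(s)|^2\le CD^2$ for $s\ge t$. Therefore $\alpha[e_u]_t^2\le CD([e_u]_t+D)$, whence $[e_u]_t\le CD$. Now (8) yields (6) and $|e_\psi(t)|\le CD$.

It remains to bound $|e_u(t)|$ when $K_{\zeta u}=0$. If $v$ has values in $U-U$ and is supported in a time interval of length $\tau$, then $E|w(s)|^2\le C\tau\|v\|^2$ in (4). Hence

$$E\int_0^1 v\cdot K_{uu}v\,ds\ge(\alpha-C\tau)\|v\|^2.$$

Taking for $v$ constant vectors times indicators of adapted sets, we find that $K_{uu}\ge\alpha/2$ on $U-U$ almost everywhere, provided $h\le c$. The last inequality in (5) then gives $|e_u|\le C(|e_y|+|e_\psi|+|r_u|)$. If $h>c$, use $|e_u(t)|\le h^{-1/2}[e_u]_t$ instead. □

## 3. Newton's method.

Following [7], we allow the reference process $x^*$ to solve the optimality system only approximately. Our assumptions are these.

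(A1) $x^*$ and $\nabla H(x^*)$ are square integrable, and some $\tilde x$ driven by $\nabla H(x^*)$ satisfies $\|\tilde x-x^*\|\le\delta$.

(A2) Within distance $1/L$ of $x^*(t,\omega)$, the Hessian $\nabla^2H$ exists, is bounded by $L$, and is Lipschitz continuous with constant $L$.

(A3) $\nabla^2H(x^*)$ is $\alpha$-coercive.

An exact solution has $\delta=0$. Condition (A2) holds if $\psi^*,\zeta^*$ are bounded, $b,\sigma$ have bounded derivatives of orders one to three, and $\varphi,G$ have bounded derivatives of orders two and three.

A process $x^0$ is an *$\eta$-start* if every scalar component of $x^0-x^*$ is bounded by $\eta$. Let $\Pi$ project each scalar component, at each $(t,\omega)$, onto the interval of radius $\eta$ about the corresponding component of $x^0$. The *clipped Newton method* is

$$\hat x^k=\Pi x^k,\qquad x^{k+1}\text{ is driven by }\nabla H(\hat x^k)+\nabla^2H(\hat x^k)(x^{k+1}-\hat x^k).\tag{9}$$

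The second part of (9) is the optimality system of the usual SQP subproblem at $\hat x^k$.

From now on $\varepsilon=e^{-\ell}$ with $\ell\ge2$. We put $\nu=\min\{N,\ell\}$ on a tree and $\nu=\ell$ otherwise.

THEOREM 3.1. *Let the problem have type $\theta$ and satisfy* (A1)–(A3). *There are $\eta_0>0$ and $C$, depending only on $L,\alpha,n,m,d$, with the following property. For every $\eta\le\eta_0$ and every $\eta$-start,* (9) *defines a unique sequence, and*

$$\|x^k-x^*\|\le\varepsilon+C\delta\qquad\text{for all }k\ge C(\log\ell+\nu^\theta).\tag{10}$$

*If $\delta=0$, then $\|x^{k+1}-x^*\|\le\frac12\|x^k-x^*\|$. If also $\theta<1$, then $\|x^k-x^*\|\le Ce^{-ck^2}$.*

The $L^p$ stability constant grows with $p$, so a fixed $\eta$ does not make a single step contractive in every $L^p$. The first lemma avoids this difficulty by treating the errors of all iterates as one diffusion.

LEMMA 3.1. *Let $\theta<1$ and $0<q<1$. For $j\ge1$ let $Y^j(0)=0$ and $dY^j=\beta^jdt+\gamma^jdW$, with $\gamma^j=0$ if $\theta=0$. Suppose that nonnegative processes $\rho^0,\rho^1,\dots$ satisfy*

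$$|\beta^j|+|\gamma^j|\le A(\rho^j+\rho^{j-1}),\qquad\rho^j\le Aq^j\rho^0+A\sum_{i=1}^jq^{j-i}|Y^i|.$$

*Then $\|\sup\rho^j\|_p\le\Gamma(p)\,q^{j/2}\|\sup\rho^0\|_p$ for all $j$ and $p\ge2$.*

*Proof.* Fix $J$ and let $Y=(q^{-j/2}Y^j)_{j=1}^J$. Convolution with $(q^{j/2})_{j\ge0}$ is bounded on square-summable sequences, so

$$\Big(\sum_{j=0}^Jq^{-j}(\rho^j)^2\Big)^{1/2}\le C(\rho^0+|Y|).\tag{11}$$

Thus the drift and diffusion coefficients of $Y$ are bounded by $C(\rho^0+|Y|)$, with $C$ independent of $J$. Apply Lemma 2.1 to $Y$ and use (11) again. □

LEMMA 3.2. *Let $\theta<1$, and let $e$ satisfy the hypotheses of Theorem 2.1. Suppose that for some process $a$,*

$$|r|\le A|a'||a|,\qquad|r_u|+|r_\psi|+|r_\zeta|\le A|a'|^2.$$

*Then $\|M(e)\|_p\le\Gamma(p)\|M(a)\|_{2p}^2$ for $p\ge4$.*

*Proof.* Write $M=M(a)$. By (7) and Lemma 2.1,

$$\|M(e)\|_p\le\Gamma(p)\big\|M^2+\sup_t[r]_t\big\|_p.$$

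The Garsia–Neveu inequality [6, Chapter VI] states that $\|I(1)\|_p\le p\|\Theta\|_p$ if $I$ is predictable and increasing, $I(0)=0$, and $E_t[I(1)-I(t)]\le E_t\Theta$ for all $t$. It applies to $I(t)=\int_0^t|a|^2ds$ with $\Theta=M^2$.

Now $[r]_t^2\le CE_t[M^2(M^2+I(1))]$. Doob's inequality in $L^{p/2}$ and Hölder's inequality give $\|\sup_t[r]_t\|_p^2\le Cp\|M\|_{2p}^4$. □

LEMMA 3.3. *Let $\theta<1$ and $0<q<1$. Suppose that random variables $M_k\ge0$ satisfy*

$$\|M_k\|_p\le\Gamma(p)q^k,\qquad\|M_{k+1}\|_p\le\Gamma(p)\|M_k\|_{2p}^2\qquad(p\ge4).$$

*Then $\|M_k\|_4\le\varepsilon$ for all $k\ge C(\log\ell+\nu^\theta)$.*

*Proof.* Let $p=2^{j+2}$ and $s_i=\Gamma(p)\|M_{k+i}\|_{p/2^i}$ for $0\le i\le j$. Then $s_{i+1}\le s_i^2$, so

$$\|M_{k+j}\|_4\le\big(\Gamma(p)^2q^k\big)^{p/4}.$$

Accuracy $\varepsilon$ therefore holds from step $C(\log p+\kappa(p)+\ell/p)$ on. If $\theta=\frac12$ and $\nu=\ell$, choose $p$ comparable to $\sqrt\ell$. In all other cases choose $p$ comparable to $\ell$. □

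*Proof of Theorem 3.1.* Since $\Pi x^*=x^*$, we have, componentwise,

$$|\Pi x-x^*|\le\min\{2\eta,|x-x^*|\}.\tag{12}$$

Let $\hat x$ lie in the range of $\Pi$. The forms $Q_0$ associated through (4) with $\nabla^2H(\hat x)$ and $\nabla^2H(x^*)$ differ by at most $C\eta\|v\|^2$. Hence $\nabla^2H(\hat x)$ is $\alpha/2$-coercive for small $\eta$.

For any perturbation $r$, the condition that $x$ be driven by $\nabla H(\hat x)+\nabla^2H(\hat x)(x-\hat x)+r$ is the optimality system of a linear-quadratic problem. Its cost is continuous and strongly convex on the closed convex set of $U$-valued controls. The system thus has a unique solution $S(\hat x,r)$, and $x^{k+1}=S(\hat x^k,0)$. By monotonicity of $N_U$, the difference $S(\hat x,r_1)-S(\hat x,r_2)$ satisfies (5) with $r=r_1-r_2$.

Consider the Taylor remainder

$$R(\hat x)=\nabla H(x^*)-\nabla H(\hat x)-\nabla^2H(\hat x)(x^*-\hat x).$$

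By (A2), $R$ is pointwise Lipschitz with constant $C\eta$ on the range of $\Pi$. The $\zeta$-columns of $\nabla^2H$ depend only on $(y,u)$. If $\theta<1$, the $u$-, $\psi$-, and $\zeta$-components of $\nabla H$ do not depend on $\zeta$. With $\hat e=\hat x-x^*$, it follows that

$$|R(\hat x)|\le C|\hat e'||\hat e|,\qquad\text{and}\qquad|R_u|+|R_\psi|+|R_\zeta|\le C|\hat e'|^2\quad\text{if }\theta<1.\tag{13}$$

Also $R_\zeta=0$ if $\theta=0$.

We first separate the effect of $\delta$. By (A1),

$$\tilde x=S\big(\hat x^k,R(\hat x^k)+z^k\big),\qquad z^k=\nabla^2H(\hat x^k)(x^*-\tilde x),\qquad\|z^k\|\le L\delta.$$

Define $a^0=x^0-x^*$ and

$$r^k=R\big(\Pi(x^*+a^k)\big),\qquad a^{k+1}=S\big(\hat x^k,R(\hat x^k)+z^k-r^k\big)-\tilde x.$$

Put $f^k=x^k-x^*-a^k$. Then $f^0=0$ and $|R(\hat x^k)-r^k|\le C\eta|f^k|$. By (6), $\|f^{k+1}\|\le C\delta+C\eta\|f^k\|$. Thus $\|f^k\|\le C\delta$ for all $k$ if $\eta$ is small, and it suffices to estimate $a^k$.

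The process $a^{k+1}$ satisfies (5) with $r=-r^k$. From (6), (12), and (13),

$$\|a^{k+1}\|\le C\eta\|a^k\|\le\tfrac12\|a^k\|.$$

On a tree the maximum norm is at most $(N2^{dN})^{1/2}\|\cdot\|$, so that also $\|a^{k+1}\|\le e^{CN}\|a^k\|^2$. After $O(N)$ steps the quantity $e^{CN}\|a^k\|$ is below $1/e$, and each further step at least squares it. This proves (10) for $\theta=1$, as well as the contraction for $\delta=0$.

Let $\theta<1$ and $\rho^k=\rho(a^k)$. By (7), (12), and (13), for small $\eta$ we have pointwise

$$\rho^{k+1}\le C|a^{k+1}_y|+\tfrac12\rho^k,\qquad\rho^0\le C.$$

The drift and diffusion coefficients of $a_y^{k+1}$ are bounded by $C(\rho^{k+1}+\rho^k)$. Lemma 3.1 gives $\|M(a^k)\|_p\le\Gamma(p)2^{-k/2}$, and Lemma 3.2 gives $\|M(a^{k+1})\|_p\le\Gamma(p)\|M(a^k)\|_{2p}^2$. Since $\|a^k\|\le M(a^k)$, Lemma 3.3 proves (10). The last assertion follows by taking $\ell=ck^2$. □

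*Remark.* The same argument applies to the unclipped Newton method of [10] for a stochastic differential equation. Assume that the coefficients are bounded at the origin and have bounded Lipschitz derivatives, and start from a constant process. The coefficients of the error $Y^{k+1}$ are bounded by $C(|Y^{k+1}|+\min\{|Y^k|,|Y^k|^2\})$. Lemmas 2.1, 3.1 (with $\rho^k=|Y^k|$), and 3.3 give $\|\sup|Y^k|\|_4\le Ce^{-ck^2}$.

## 4. Mesh independence.

We now impose conditions on the continuous problem only. Let $x^*$ solve its optimality system and satisfy (A3). Assume in addition the following.

REGULARITY. *The data are deterministic and autonomous. The derivatives of $b,\sigma$ of orders one to three, and of $\varphi,G$ of orders two and three, are bounded. The processes $\psi^*,\zeta^*$ are bounded, and*

$$E_t|x^*(s)-x^*(t)|^2\le L(s-t),\qquad0\le t\le s<1.\tag{14}$$

Condition (14) takes the place of the Lipschitz continuity of the optimal control in [7]. It holds, for example, if $b,\sigma$ are bounded and $u^*,\psi^*,\zeta^*$ are Lipschitz functions of $(t,y^*(t))$.

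We use the Euler scheme with the increments of the same Brownian motion and the same fields $\mathcal F_t$. Mesh processes are identified with step processes. Let $x_h^*$ be the restriction of $x^*$ to the mesh.

THEOREM 4.1. *Under these assumptions there are $\eta_0,h_0>0$ such that, for $\eta\le\eta_0$, $h\le h_0$, and every $\eta$-start $x_h^0$ relative to $x_h^*$, the discrete iterates exist and*

$$\|x_h^k-x^*\|\le\varepsilon+C\sqrt h\qquad\text{for all }k\ge C(\log\ell+\ell^\theta).\tag{15}$$

*If $\|x_h^0-x^0\|\to0$, where $x^0$ is an $\eta$-start for the continuous problem, then*

$$\sup_k\|x_h^k-x^k\|\to0\qquad\text{as }h\to0.\tag{16}$$

*In that case, for each $\varepsilon$ and all small $h$, the first steps at which the two sequences are at distance less than $\varepsilon$ from $x^*$ differ by at most one.*

*Proof.* We verify (A1)–(A3) at $x_h^*$. Condition (A2) is clear.

Let $P_h$ be the orthogonal projection onto adapted step processes, so that $P_hv=h^{-1}E_t\int_t^{t+h}v\,ds$ on $[t,t+h)$. It leaves terminal values unchanged and converges strongly to the identity. Suppose that $g$ is a step process and that the continuous operator $B$ maps it to $(\chi,Z)$. Then the discrete operator maps it to

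$$\big(\chi(t)-hg(t),\ P_hZ(t)\big).\tag{17}$$

By (14), the relation $u^*=\operatorname{proj}_U(u^*-\nabla_uH(x^*))$ holds almost surely at every $t<1$. Hence there is a discrete process $\tilde x$ with control $u_h^*$ driven by $\nabla H(x_h^*)$. Since $\|\nabla H(x_h^*)-\nabla H(x^*)\|\le C\sqrt h$, the Itô isometry, (14), and (17) give (A1) with $\delta=C\sqrt h$.

For (A3), let $K=\nabla^2H(x^*)$ and let $v$ be a step control with values in $U-U$. Let $w$ and $w_h$ solve the continuous and discrete versions of (4). On a mesh interval $[t,t+h)$ the pair $(w_h,v)$ is $\mathcal F_t$-measurable and $E_t|K(s)-K(t)|^2\le Ch$. So replacing $K(s)$ by $K(t)$ changes $K(w_h,v,0,0)$ by at most $C\sqrt h\|v\|$ in $L^2$. The Itô interpolant of $w_h$ differs from $w_h$ by the same order. Gronwall's inequality now bounds $w-w_h$ by $C\sqrt h\|v\|$ in $L^2$, including the terminal value. The two quadratic forms therefore differ by at most $C\sqrt h\|v\|^2$. This proves (A3) for small $h$, and (15) follows from Theorem 3.1.

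Next we show by induction that $x_h^k\to x^k$ for each $k$. If this holds for $k$, then $\hat x_h^k\to\hat x^k$. Let $F$ be the process that drives $x^{k+1}$ in (9). Put

$$\bar u_h=\operatorname{proj}_UP_h(u^{k+1}-F_u),\qquad F^h_u=\bar u_h-P_h(u^{k+1}-F_u),$$

and let the other components of $F^h$ be those of $P_hF$. Then $\bar u_h\to u^{k+1}$ and $F^h\to F$. By (17) and the Itô isometry, the discrete process $\bar x_h$ with control $\bar u_h$ driven by $F^h$ converges to $x^{k+1}$. Moreover, $\bar x_h=S(\hat x_h^k,r_h)$ with

$$r_h=F^h-\nabla H(\hat x_h^k)-\nabla^2H(\hat x_h^k)(\bar x_h-\hat x_h^k).$$

The Hessians are bounded and converge in measure, so $\|r_h\|\to0$. By (6), $x_h^{k+1}\to x^{k+1}$. Together with (10) and (15), this proves (16).

Finally, let $j$ be the first index with $\|x^j-x^*\|<\varepsilon$. By the contraction in Theorem 3.1, $\|x^k-x^*\|\ge2\varepsilon$ for $k\le j-2$. By (16), the corresponding discrete index is $j-1$ or $j$ for small $h$. □

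## 5. Application to convex problems.

For convex problems the start need not be close, and the adjoint processes need not be bounded. We return to adapted data and to any of the time models of section 2.

CONVEXITY. *The functions $b,\sigma$ are affine in $(y,u)$, with coefficients bounded by $L$, and $|y_0|\le L$. The functions $G$ and $\varphi-\alpha|u|^2/2$ are convex. The gradients of $\varphi,G$ at the origin, their Hessians, and the Lipschitz constants of these Hessians are bounded by $L$.*

The problem then has a unique solution $x^*$. Let $x[u]$ consist of a control $u$ together with its state and adjoint processes. A *cycle* consists of $J$ gradient steps

$$u\mapsto\operatorname{proj}_U\big(u-s\nabla_uH(x[u])\big),$$

followed by one unclipped Newton step from $x[u]$, of which only the control is kept.

THEOREM 5.1. *Under the convexity condition there are $s$, $J$, and $C$, depending only on $L,\alpha,n,m,d$, with the following property. From any $U$-valued $u^0$ with $|u^0|\le L$, the control $u^k$ obtained after $k$ cycles satisfies*

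$$\|x[u^k]-x^*\|\le\varepsilon\qquad\text{for all }k\ge C(\log\ell+\nu^\theta).$$

*Proof.* Let $e=x[u]-x^*$, and let $e^+$ be the error after one step. We have $\nabla H(x[u])-\nabla H(x^*)=Ke$, where $K$ is an averaged Hessian. By convexity, all Hessians and their averages are $\alpha$-coercive, even on unconstrained controls.

On $[t,1)$ write $(Ke)_u=\mathcal Qe_u+g$. Here $\mathcal Q$ is the self-adjoint operator of the quadratic form for zero state at time $t$, and $[g]_t\le C|e_y(t)|$. We have $\alpha\le\mathcal Q\le C$, and $\mathcal Q$ commutes with multiplication by indicators of sets in $\mathcal F_t$. The optimal control is a fixed point of the gradient step. For small $s$, this step therefore satisfies

$$[e_u^+]_t\le(1-s\alpha)[e_u]_t+C|e_y(t)|.\tag{18}$$

The error of a Newton step satisfies (5) with $r_\psi=r_\zeta=0$ and

$$|r|\le C\min\{|e'|,|e'|^2\}.\tag{19}$$

The initial error $e^0$ satisfies (5) with an averaged Hessian and with $r_u=-\nabla_uH(x[u^0])$ as the only nonzero component of $r$. In particular, $\|e^0\|\le C$.

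By (6), (19), and (18) at $t=0$, a cycle halves $\|e_u\|$ if $J$ is large. On a tree it also produces an error at most $e^{CN}\|e_u\|^2$. This settles $\theta=1$ as in Theorem 3.1.

Let $\theta<1$. Since $K_{uu}\ge\alpha$, a gradient step also satisfies

$$|e_u^+(t)|\le(1-s\alpha)|e_u(t)|+C(|e_y(t)|+[e_u]_t).$$

Put $\pi(t)=|e_u(t)|+A[e_u]_t$. By (8), $\rho(e)$ is comparable to $\pi+|e_y|$. For large $A$, the last estimate and (18), and then (7) and (19), give

$$\pi^+\le(1-s\alpha/2)\pi+C|e_y|,\qquad\pi^+\le C_1(\pi+|e_y|+|e_y^+|)$$

for gradient and Newton steps, respectively. Choose $J$ with $C_1(1-s\alpha/2)^J\le\frac12$. Then Lemma 3.1 applies to the sequence of all individual steps, started at the beginning of any cycle.

For the initial error, $|r_u(t)|+[r]_t\le C(1+|y^0(t)|)$, where $y^0$ is the state of $u^0$. By Lemma 2.1, or by (3) if $\theta=0$, we have $\|\sup|y^0|\|_p\le\Gamma(p)$. Hence (7) and Lemma 2.1 give $\|M(e^0)\|_p\le\Gamma(p)$.

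Lemma 3.1 now yields the first hypothesis of Lemma 3.3 for $M_k=M(x[u^k]-x^*)$. It also shows that the gradient steps of a cycle increase $\|M\|_{2p}$ by at most a factor $\Gamma(p)$. Together with (19) and Lemma 3.2, this yields the second hypothesis. □

## 6. Examples and lower bounds.

In this section $U=\mathbb R^m$, $y_0=0$, and $\eta$ is small and fixed. Constants in the lower bounds may depend on $\eta$. On a tree with $d=1$, the *top path* is the one on which every increment of $W$ is positive.

*Example* 1. Let $n=m=1$ and

$$G=0,\qquad\varphi=\tfrac12(1-y)(u-y)^2,\qquad b=u-y,$$

and let $\sigma=\sigma(y)$ be a polynomial with $\sigma(0)=0$. Then $x^*=0$ solves the optimality system. The second variation is $\|v-w\|^2$, and $\|w\|\le C\|v-w\|$ by (4). Thus (A1)–(A3) hold uniformly in $h$.

If $\hat u=\hat y$ and $\hat\psi=\hat\zeta=0$, the subproblem has cost $\frac12E\int(1-\hat y)(u-y)^2dt$. For starts of this form, induction gives $u^k=y^k$, $\psi^k=\zeta^k=0$, and

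$$dy^{k+1}=\gamma^{k+1}dW,\qquad\gamma^{k+1}=\sigma(\hat y^k)+\sigma'(\hat y^k)(y^{k+1}-\hat y^k).\tag{20}$$

THEOREM 6.1. *In Example 1 let $h=0$, $d=2$, $\sigma(y)=(y,y^2)$, and $x^0\equiv(\eta/2,\eta/2,0,0)$. Then*

$$e^{-Ck^2}\le\|x^k-x^*\|\le Ce^{-ck^2}\qquad(k\ge1).$$

*Proof.* Only the lower bound needs proof. We have $\gamma^{j+1}=(y^{j+1},\,2\hat y^jy^{j+1}-(\hat y^j)^2)$. Consequently,

$$|\gamma^{j+1}|\ge|y^{j+1}|,\qquad|\gamma^{j+1}|\ge\eta^2/8\ \text{ if }|y^j|\ge\eta/2,\qquad|\gamma^{j+1}|\le1\ \text{ if }|y^{j+1}|\le\eta.\tag{21}$$

Let $\tau_0=0$ and $\tau_{j+1}=\inf\{t\ge\tau_j:|y^{j+1}(t)|\ge\eta\}$. Let $s_j=\pm1$ satisfy $s_jy^{j+1}(\tau_j)\ge0$. Put

$$a=\eta^3/64,\qquad\lambda=Ak,\qquad T=(\eta/4+\eta/a)/\lambda,$$

where $A=A(\eta)$ is so large that $kT\le1$ and $T\le a^2/4$.

By Girsanov's theorem there is a measure $\tilde{\mathbb P}$ under which $W$ has drift $\lambda s_j\gamma^{j+1}/|\gamma^{j+1}|$ on $[\tau_j,\tau_{j+1})$ for $j<k$. The drift is zero elsewhere and where $\gamma^{j+1}=0$. Let $\tilde W$ be the resulting Brownian motion.

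Suppose that $\tau_j\le jT$. Consider the two martingales $\int_{\tau_j}^t1_{\{|y^i|\le\eta\}}\gamma^i\,d\tilde W$, $i=j,j+1$, where $\gamma^0=0$. By Doob's inequality, both stay in $[-a,a]$ until time $\tau_j+T$ with conditional probability at least $1-2T/a^2\ge\frac12$. We claim that $\tau_{j+1}\le\tau_j+T$ on this event.

For $j\ge1$, a passage of $|y^j|$ from $\eta$ to $\eta/2$ takes time at least $(\eta/2-2a)/\lambda\ge\eta/(4\lambda)$. So $|y^j|\ge\eta/2$ up to time $\tau_j+\eta/(4\lambda)$, and this is also true for $j=0$. If $\tau_{j+1}$ has not occurred by then, (21) shows that the accumulated drift of $s_jy^{j+1}$ is at least $2a$. From then until $\tau_{j+1}$ we have $s_jy^{j+1}\ge a$, so its drift is at least $\lambda a$. It reaches $\eta$ within a further time $\eta/(\lambda a)$, which proves the claim.

Thus $\tilde{\mathbb P}(\tau_k\le1)\ge2^{-k}$. The density of $\tilde{\mathbb P}$ has second moment at most $e^{\lambda^2}$, so $\mathbb P(\tau_k\le1)\ge4^{-k}e^{-A^2k^2}$ by the Cauchy–Schwarz inequality. Since $y^k$ is a square-integrable martingale, $E|y^k(1)|^2\ge\eta^2\,\mathbb P(\tau_k\le1)$. □

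The next example shows that, when the noise is controlled, an error can be passed on undiminished in two time steps.

*Example* 2. Take a tree with $d=1$, and let $n=m=2$, $b=0$, and $\sigma=u$. For $1\le j\le J=\lfloor N/2\rfloor$, let $i_j\in\{1,2\}$ have the parity of $j$, and let $\bar i_j$ be the other index.

The control component $u_{i_j}$ at the top node of time $(2j-2)h$ is called *free*. All other control components, at all nodes, are called *charged*. The running cost is half the sum of the squares of the charged components.

Let $D_j$ be the event that the first downward move is move number $2j$. It has probability $4^{-j}$. Given numbers $a_j\in\{0,\frac32\}$, set

$$G=\tfrac12(y_{i_j}-a_jy_{\bar i_j})^2\quad\text{on }D_j,\qquad G=0\quad\text{elsewhere}.$$

We check coercivity, writing $Q(v)$ for the second variation. First let the charged components of $v$ vanish. Let $w_j$ be component $i_j$ of the state after $2j-1$ upward moves, with $w_0=w_{-1}=0$. Then

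$$Q(v)=\sum_j4^{-j}(w_j-a_jw_{j-1})^2\ge\frac1{16}\sum_j4^{-j}w_j^2,\qquad\|v\|^2=\sum_j4^{1-j}(w_j-w_{j-2})^2.$$

The inequality follows from the triangle inequality and $a_j/2\le\frac34$. Hence $\|v\|^2\le CQ(v)$. A general $v$ has a charged part $v_c$ with $Q(v_c)\le C\|v_c\|^2\le CQ(v)$. Since $\sqrt Q$ is a seminorm, coercivity follows with an absolute constant.

Now fix a sufficiently large $L$ and a sufficiently small $\alpha$. Let $\mathcal P_\theta(N)$ be the class of problems of type $\theta$ on trees with at most $N$ stages, with $d=1$ and $n,m\le2$, that satisfy (A1)–(A3) with $\delta=0$. Let $k_\theta(N,\varepsilon)$ be the largest number of steps that (9) needs to reach $\|x^k-x^*\|\le\varepsilon$, over this class and all $\eta$-starts.

THEOREM 6.2. *For $\theta\in\{0,\frac12,1\}$, all $N$, and all $\varepsilon\le\varepsilon_0(\eta)$,*

$$c(\log\ell+\nu^\theta)\le k_\theta(N,\varepsilon)\le C(\log\ell+\nu^\theta).$$

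*Moreover, for all large $N$ there are a problem in $\mathcal P_{1/2}(N)$ and an $\eta$-start for which the second subproblem of the unclipped method is unbounded below.*

*Proof.* The upper bound is Theorem 3.1. For the term $\log\ell$, take $b=\sigma=G=0$, $\varphi=u^2/2+u^3/3$, and $u^0=\eta$. Then $u^{k+1}=(u^k)^2/(1+2u^k)$, so $u^k\ge(\eta/2)^{2^k}$. This problem belongs to all three classes.

For $\theta>0$ and large $N$, we exhibit a problem with $N$ stages whose error is at least $\eta2^{-N}$ for all $k\le cN^\theta$. Applied with $\lfloor\nu\rfloor$ stages, this proves the lower bound, because $\eta2^{-\ell}>\varepsilon$ for small $\varepsilon$. For bounded $\nu$ the term $\log\ell$ suffices.

For $\theta=\frac12$ use Example 1 with $\sigma=y-y^2$ and $y^0=u^0\equiv\eta$. Then $\hat y^k\in[0,2\eta]$, and on the top path (20) reads

$$y^{k+1}(t+h)=y^{k+1}(t)+\sqrt h\,\big((1-2\hat y^k(t))\,y^{k+1}(t)+\hat y^k(t)^2\big).$$

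So $y^{k+1}$ is nonnegative and nondecreasing there, and it gains at least $\sqrt h\,\eta^2$ at each move where $y^k\ge\eta$. By induction, $y^k\ge\eta$ after $k\lceil\sqrt N/\eta\rceil$ moves. Hence $y^k(1)\ge\eta$ on the top path for $k\le\eta\sqrt N/2$, as required.

In the same example, $y^1(1-h)\ge(N-1)\sqrt h\,\eta^2>1$ on the top path for large $N$. Without clipping, the cost $\frac12E\int(1-y^1)(u-y)^2dt$ of the next subproblem is then unbounded below.

For $\theta=1$ use Example 2 with all $a_j=\frac32$, but with

$$\sigma(u)=(u_1-u_2^2,\ u_2-u_1^2).$$

The solution $x^*=0$ and its second variation are unchanged. Start with the free controls equal to $\eta$ and everything else zero.

Suppose that $x^k$ has zero adjoints and zero charged controls, and let $\hat v_j\in[0,2\eta]$ be its clipped free controls. The subproblem has the original quadratic cost and linearized dynamics. We find a process of cost zero, with free controls $v_j$. Such a process has components $i_j$ and $\bar i_j$ of the form $\sqrt h\,z_j$ and $\frac23\sqrt h\,z_j$ after $2j-1$ upward moves. The linearized dynamics become

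$$v_j=z_j-\tfrac23z_{j-1},\qquad\tfrac23z_j=z_{j-1}+\hat v_j^2-2\hat v_jv_j,\qquad z_0=0.$$

Eliminating $v_j$, we obtain

$$\big(\tfrac23+2\hat v_j\big)z_j=\big(1+\tfrac43\hat v_j\big)z_{j-1}+\hat v_j^2.$$

This recursion is solvable, so it gives $x^{k+1}$, whose adjoints and charged controls again vanish.

For $\eta\le1/12$ we get $z_j\ge z_{j-1}+\hat v_j^2$ and $v_j\ge z_j/3\ge0$. By induction, the free controls of $x^k$ are at least $\eta$ for $j\ge k\lceil3/\eta\rceil$. As long as $k\lceil3/\eta\rceil\le J$, the last of them gives $\|x^k\|^2\ge\eta^2h\,4^{1-J}\ge\eta^24^{-N}$. □

Finally, we show that the power terms are not caused by clipping or by linearizing the dynamics. A *local method* is a deterministic algorithm that knows the tree and the dynamics and proceeds in rounds. In each round it chooses one point at every node, using all earlier answers. It then receives the germ of that node's cost function at the chosen point, and hence all its derivatives. After the last round it outputs a control. The proof below uses a resisting oracle in the sense of [12].

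THEOREM 6.3. *Let $\theta\in\{\frac12,1\}$ and $N\ge N_0(\eta)$. For every local method that uses $k\le cN^\theta/\log N$ rounds, there is a problem in $\mathcal P_\theta(N)$ with linear dynamics, for which $0$ is an $\eta$-start, such that the output satisfies $\|u-u^*\|>2^{-N}$. Consequently, for large $\nu$, accuracy $\varepsilon$ on $\mathcal P_\theta(N)$ requires at least $c\nu^\theta/\log\nu$ rounds.*

*Proof.* We begin with a known linear-quadratic problem. At $k+1$ top nodes we replace a term $u_i^2/2$ of the running cost by $(u_i-g_j(y_{\bar i}))^2/2$, $j=1,\dots,k+1$, where $\bar i$ is the other index. Only the functions $g_j$ are unknown. We arrange that there is a unique process of cost zero, along which $g_j$ is evaluated at a number $\xi_{j-1}$, where

$$\xi_j=\mu\xi_{j-2}+Ag_j(\xi_{j-1}),\qquad\xi_0=\xi_{-1}=0,\qquad0\le\mu\le1,\qquad N^9\le A\le2N^9.\tag{22}$$

For $\theta=\frac12$, take $G=0$, $\varphi=|u|^2/2$, and

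$$dy_1=u_1\,dt+s\,y_1\,dW,\qquad dy_2=u_2\,dt-s\,y_2\,dW.$$

Divide the beginning of the top path into $k+1$ runs of $I$ moves. Let $s=1$ on odd runs, $s=-1$ on even runs, and $s=0$ at all other nodes. Insert $g_j$ at the first node of run $j$, in the control of the component that grows during that run. Let $\xi_j$ be the value of this component at the end of the run. Then (22) holds with $\mu=(1-h)^I$ and $A=h(1+\sqrt h)^{I-1}$, for a suitable $I=O(\sqrt N\log N)$.

For $\theta=1$, take Example 2. Let its coefficients begin with $k+1$ runs, each consisting of $I$ values $\frac32$ followed by one zero, and let the remaining coefficients vanish. Insert $g_j$ in the charged control at the first node of run $j$. At that node the state component with the charged control is zero and the other equals $\xi_{j-1}$. The first move sets the former to $\sqrt h\,g_j(\xi_{j-1})$. Zero terminal cost then forces $I$ multiplications by $\frac32$, alternating between the components. The final zero coefficient clears the component that does not hold the result. So (22) holds with $\mu=0$ and $A=\sqrt h\,(3/2)^I$, for a suitable $I=O(\log N)$.

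In both cases the runs fit into $N$ stages if $c$ is small. Fix a smooth function $\phi$ with compact support in $(-1,1)$ and $\phi(0)=1$. Any prescribed values $\xi_j\in[-1/N,1/N]$ are realized in (22) by

$$g_j(\xi)=A^{-1}(\xi_j-\mu\xi_{j-2})\,\phi\big(N^3(\xi-\xi_{j-1})\big).$$

These functions and their first three derivatives are $O(1/N)$. The process of cost zero has zero adjoints, states of size $O(1/N)$, and controls of size $O(N^{-1/2})$ at all nodes. Hence, for large $N$, (A1)–(A3) hold with absolute constants and $0$ is an $\eta$-start.

We choose the values $\xi_j$ while the method runs. After seeing the queries of round $j\le k$, choose $\xi_j\in[-1/N,1/N]$ at distance at least $N^{-3}$ from the at most $j$ arguments at which $g_{j+1}$ has been queried. This is possible since $j\le N$, and it determines $g_j$. Answer the round using $g_1,\dots,g_j$, and using zero for the later functions. These answers agree with all later choices, because each $g_i$ vanishes near its queries from rounds before $i$.

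After $k$ rounds, both $\xi_{k+1}=1/N$ and $\xi_{k+1}=-1/N$ are consistent with the answers. The two optimal controls differ by $2/(NA)\ge N^{-10}$ at a node of probability at least $2^{-N}$. The output is therefore at distance at least $\frac12N^{-21/2}2^{-N/2}>2^{-N}$ from one of them. For the last assertion, use $\lfloor\nu\rfloor$ stages. □

*Remark.* The lower bounds for method (9) with $\theta=\frac12$ use deterministic polynomial data. The lower bound for $\theta=1$, and Theorem 6.3, use costs that depend on the past of the noise. We leave open whether smooth deterministic data give a better rate when the noise is controlled.
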